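\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cX}{\mathcal X}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\Cp}{C_{\mathrm p}}

\begin{document}
\title{Modular Geometry and Zero Private Capacity in\\
Classical--Quantum Wiretap Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when the regularized private capacity of a classical--quantum
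wiretap channel vanishes. We introduce a family of single-letter
obstructions to private communication, indexed by $t\in[0,1]$, whose
endpoints contain antidegradability and its transposed version. When the
eavesdropper's states span a matrix algebra, we prove that there is no
other obstruction: the capacity is zero if and only if an explicit
interval of parameters is nonempty. Two such zero-capacity channels
superactivate exactly when their intervals are disjoint. We construct a
continuum of five-input channels of zero capacity, any two of which
superactivate. The same method gives the exact threshold of the
coherent-state wiretap channel with thermal noise. For a receiver holding
one of two pure states, we obtain the exact criterion against an arbitrary
quantum eavesdropper. Such a receiver has positive private capacity against
every erasure eavesdropper, however close the two states and however rare
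the erasures. The quantum-receiver family of Tikku, Berta, and Renes
therefore has positive capacity throughout its open parameter range,
although the number of uses needed to detect it is unbounded.
\end{abstract}

\section{Introduction}

\subsection{Formulation of the zero-capacity problem}
One use of a classical wiretap channel decides whether secret
communication is possible: the secrecy capacity is zero exactly when the
eavesdropper's channel is less noisy than the receiver's~\cite{CK}.
In a classical--quantum (cq) wiretap channel $W$, an input $x\in\cX$ gives
Bob a state $\rho_x$ and Eve a state $\sigma_x$. The private capacity
is~\cite{CWY,Devetak}
\begin{equation}
 \Cp(W)=\sup_{n\ge1}\frac1nP^{(1)}(W^{\otimes n}),\qquad
 P^{(1)}(W)=\max_{p_{UX}}\{I(U;B)-I(U;E)\}.
 \label{eq:capacity}
\end{equation}
Here one use no longer decides the question, since $P^{(1)}$ can vanish
while $\Cp$ is positive~\cite{TBR,HS}.

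Salek and Hayashi~\cite{SH} give a monotone iteration for the maximization
in~\eqref{eq:capacity} at a fixed blocklength. Such a computation can
establish that the capacity is positive, but not that it is zero. Their
main noncommuting test case is the family of Tikku, Berta, and
Renes~\cite{TBR},
\begin{equation}
 W[r]=\mathrm{BPC}(r)/\mathrm{BEC}((1-r)^2),
 \label{eq:tbr}
\end{equation}
in which Bob has two pure states of overlap $r$ and Eve has an erasure
channel. Its one-use rate reaches zero near $r=0.54$, and block
preprocessing is known to work slightly beyond that point. We ask what
forces the private information to vanish at \emph{every} blocklength, and
where this happens for a given family.

\subsection{Related criteria and contribution}
The capacity is zero if Eve can simulate Bob's state. It is also zero if
she can simulate its transpose, as in conjugate
degradability~\cite{Bradler}. Zhu and Wang~\cite{ZWincapacity} went beyond
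simulation by using a nonpositive lift of Bob's observables that preserves
means and does not increase second moments. They also proved that private
capacity can be superactivated, by combining a transpose-antidegradable
channel with an antidegradable one~\cite{ZWactivation}; separable inputs
suffice for this effect~\cite{Separable}. Hirche~\cite{Hirche} derives zero
capacity from comparisons of estimation errors. The exact descriptions of
zero capacity by channel orders in~\cite{Watanabe,Hirche} involve all
tensor powers.

We attach to each channel a set $\cI(W)\subseteq[0,1]$, defined on one use,
and prove the following.
\begin{enumerate}
\item For every channel, $\cI(W)\ne\emptyset$ implies $\Cp(W)=0$
(Theorem~\ref{thm:converse}). The parameter $t=0$ is the cq form of the lift
of~\cite{ZWincapacity}, and $t=1$ is its transpose. Each intermediate value
is a distinct obstruction.
\item If Eve's states span an algebra, then $\Cp(W)=0$ \emph{if and only
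if} $\cI(W)\ne\emptyset$ (Theorem~\ref{thm:main}). Bob's states are
arbitrary. This gives a complete classification of superactivation within
the class (Theorem~\ref{thm:activation}).
\item The same equivalence holds when Bob has two pure states and Eve's
states are arbitrary. It then reduces to two scalar inequalities
(Theorem~\ref{thm:pure}).
\item For coherent-state signals in thermal noise, the threshold has a
closed form (Theorem~\ref{thm:optical}).
\end{enumerate}
The third result shows that $\Cp(W[r])>0$ for every $0<r<1$. We also show
that no fixed blocklength detects this for all $r$. Unbounded blocklength
effects were obtained in~\cite{Cubitt,ElkoussStrelchuk} with channels of
growing dimension. Here the input is a bit, Bob holds a qubit, and Eve is
classical.

The quadratic forms used below are dual to the quantum $\chi^2$-divergences
of~\cite{Temme}. Cao and Lu~\cite{CaoLu} used the multiplicativity of the
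symmetric one to tensorize contraction coefficients. Our counting of
spectral components follows the method of~\cite{HiaiPetz}. Detecting a
positive rate from output supports appears in~\cite{Siddhu,ZWactivation}.

\subsection{The scope of the capacity claims}
As in~\cite{SH}, inputs are classical, the two marginal channels are
specified separately, and there is no public discussion. Encoders may be
randomized and correlated over the whole block, and both receivers may
measure collectively. We do not characterize zero capacity for all cq
channels. Example~\ref{ex:incomplete} shows that the hypothesis of
Theorem~\ref{thm:main} cannot simply be removed.

\subsection{Conventions and standard facts}
Outside Section~\ref{sec:optical}, alphabets and dimensions are finite, and
the output spaces are the supports of $\sum_x\rho_x$ and $\sum_x\sigma_x$.
Logarithms are natural, and $\langle A,A'\rangle=\Tr A^\dagger A'$.
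For $x\in\cX^n$, the symbols $\rho_x,\sigma_x$ denote product states.
For complex weights $\delta$ on $\cX^n$, put
$\rho[\delta]=\sum_x\delta(x)\rho_x$, and similarly for $\sigma[\delta]$.
For two input laws $P_0,P_1$, write
\[
 d_B=\tfrac12\|\rho[P_0-P_1]\|_1,\qquad
 d_E=\tfrac12\|\sigma[P_0-P_1]\|_1 .
\]
We use two known facts. First, if $\Cp>0$, there are pairs of block laws
with $d_B\to1$ and $d_E\to0$. They are obtained by splitting the messages
of a private code~\cite{CWY,Devetak} into two halves. Second, if the outputs
of a cq channel $X\to R$ are pairwise within trace distance $\eta$, then
\begin{equation}
 I(U;R)\le\eta\,I(U;X)\quad\text{for every }p_{UX}.
 \label{eq:contraction}
\end{equation}
See~\cite{Cohen} for classical outputs and~\cite{HT} for quantum outputs.

\section{A family of quadratic forms and its converse}

\subsection{Lifts of observables}
For a state $\rho$, an operator $A$, and $t\in[0,1]$, define
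\begin{equation}
 q_t(A;\rho)=\Tr\bigl(\rho^{1-t}A^\dagger\rho^tA\bigr)
 =\sum_{i,j}p_i^{\,t}p_j^{\,1-t}|A_{ij}|^2 .
 \label{eq:form}
\end{equation}
The sum is in an eigenbasis of $\rho$, with eigenvalues $p_i$. We set
$\rho^0=I$ even when $\rho$ is singular. Thus
$q_0(A;\rho)=\Tr\rho A^\dagger A$ and $q_1(A;\rho)=\Tr\rho AA^\dagger$.

A \emph{$t$-lift} of $W$ is a linear map $L$ from Bob's operators to Eve's
operators such that $L(A^\dagger)=L(A)^\dagger$ and, for all $x\in\cX$ and
all $A$,
\begin{align}
 \Tr\sigma_xL(A)&=\Tr\rho_xA,\label{eq:mean}\\
 q_0(L(A);\sigma_x)&\le q_t(A;\rho_x).\label{eq:lift}
\end{align}
The operator $A$ need not be Hermitian, and $L$ need not be positive. Put
\[
 \cI(W)=\{t\in[0,1]:W\text{ has a }t\text{-lift}\}.
\]
If $\rho_x=\mathcal D(\sigma_x)$ for a quantum channel $\mathcal D$, the
Kadison--Schwarz inequality makes $\mathcal D^\dagger$ a $0$-lift. If
$\rho_x^{\mathsf T}=\mathcal D(\sigma_x)$, it makes
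$A\mapsto\mathcal D^\dagger(A^{\mathsf T})$ a $1$-lift.

\begin{proposition}[Intersection rule]
\label{prop:tensor}
For any two channels, $\cI(W\otimes W')=\cI(W)\cap\cI(W')$.
\end{proposition}

\begin{proof}
At a fixed input, \eqref{eq:lift} is an inequality $0\le\mathsf E\le\mathsf V$
between the matrices of two quadratic forms. For the map $L\otimes L'$ and a
product input, the corresponding matrices are $\mathsf E\otimes\mathsf E'$
and $\mathsf V\otimes\mathsf V'$, which are ordered in the same way. Hence a
product of $t$-lifts is a $t$-lift.

Conversely, let $L$ be a $t$-lift of the product, fix an input $y$ of $W'$,
and put $L_1(A)=\Tr_2[(I\otimes\sigma'_y)L(A\otimes I)]$. This map preserves
adjoints and satisfies~\eqref{eq:mean}. By Kadison--Schwarz,
\[
 q_0(L_1(A);\sigma_x)\le q_0(L(A\otimes I);\sigma_x\otimes\sigma'_y)
 \le q_t(A\otimes I;\rho_x\otimes\rho'_y)=q_t(A;\rho_x).
\]
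The second factor is treated in the same way.
\end{proof}

\subsection{A converse at every blocklength}

\begin{theorem}[Every lift excludes private communication]
\label{thm:converse}
If $\cI(W)\ne\emptyset$, then $d_B^2\le2d_E$ for any two input laws at any
blocklength. In particular, $\Cp(W)=0$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:tensor}, $W^{\otimes n}$ has a $t$-lift $L$. Choose
a Hermitian $A$ with $\|A\|\le1$ and $\Tr\rho[P_0-P_1]A=2d_B$, and put
$O=L(A)$. Since $|A_{ij}|=|A_{ji}|$ and
$p_i^tp_j^{1-t}\le tp_i+(1-t)p_j$,
\[
 \Tr\sigma_xO^2\le q_t(A;\rho_x)\le\Tr\rho_xA^2\le1
 \qquad(x\in\cX^n).
\]
With $S_u=\sigma[P_u]^{1/2}$, the Cauchy--Schwarz inequality gives
\begin{equation}
\begin{split}
 \Tr\sigma[P_0-P_1]O&=\Tr(S_0-S_1)(OS_0+S_1O)\\
 &\le\|S_0-S_1\|_2\sum_{u=0,1}\sqrt{\Tr\sigma[P_u]O^2}.
\end{split}
 \label{eq:hellinger}
\end{equation}
The left side equals $2d_B$, and the last sum is at most $2$. The
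Powers--St\o rmer inequality~\cite{PS},
$\|S_0-S_1\|_2^2\le\|S_0^2-S_1^2\|_1=2d_E$, completes the bound. It rules out
$d_B\to1$ together with $d_E\to0$.
\end{proof}

\section{The exact criterion for complete eavesdroppers}

Call Eve \emph{complete} if the complex linear span $\cA$ of her states is
closed under multiplication. It is then a unital $*$-algebra. This includes
every tomographically complete ensemble, and hence almost every ensemble of
at least $(\dim\cH_E)^2$ states. It also includes every classical channel
whose rank equals its number of outputs. Completeness is preserved by tensor
products.

At most one linear map $L$ with values in $\cA$ satisfies~\eqref{eq:mean}.
It exists exactly when $\sigma[\delta]=0$ implies $\rho[\delta]=0$, and
uniqueness makes it preserve adjoints. We call it the \emph{canonical map}.
If any $t$-lift exists, the canonical map is one. Indeed, composing a lift
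with the trace-preserving conditional expectation onto $\cA$
preserves~\eqref{eq:mean} and, by Kadison--Schwarz, \eqref{eq:lift}.

\subsection{The entropy Hessian}
Vanishing private information first gives an inequality averaged over the
parameter in~\eqref{eq:form}.

\begin{proposition}[Averaged contraction]
\label{prop:hessian}
Suppose Eve is complete and $\Cp(W)=0$. Then the canonical map $L$ exists.
For every $n$, every strictly positive law $P$ on $\cX^n$, and every $A$,
\begin{equation}
 \int_0^1q_u\bigl(L^{\otimes n}(A);\sigma[P]\bigr)\,du
 \le\int_0^1q_u\bigl(A;\rho[P]\bigr)\,du .
 \label{eq:averaged}
\end{equation}
\end{proposition}

\begin{proof}
For a positive definite state $\tau$, let
$\cK_\tau(A)=\int_0^1\tau^uA\tau^{1-u}du$. This map is positive definite,
and $\langle A,\cK_\tau A\rangle=\int_0^1q_u(A;\tau)\,du$. The second
derivative of the negative entropy $-S$ at $\tau$, in a Hermitian direction
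$X$, is $J_\tau(X):=\langle X,\cK_\tau^{-1}X\rangle$.

The private information of an ensemble is the Jensen gap of
$P\mapsto S(\rho[P])-S(\sigma[P])$. Since $P^{(1)}(W^{\otimes n})=0$, this
function is convex. Writing $\rho=\rho[P]$ and $\sigma=\sigma[P]$, we get
\begin{equation}
 J_\rho(\rho[\delta])\le J_\sigma(\sigma[\delta])
 \label{eq:hessian}
\end{equation}
for real $\delta$ of total mass zero. Adding a real multiple $cP$ to such a
$\delta$ adds $c^2$ to both sides, so~\eqref{eq:hessian} holds for all real
weights. It holds for complex weights because
$J_\tau(X+iY)=J_\tau(X)+J_\tau(Y)$ for Hermitian $X,Y$. The case $n=1$ shows
that $L$ exists.

Put $O=L^{\otimes n}(A)$. Both $O$ and $\sigma$ lie in the algebra
$\cA^{\otimes n}$, so $\cK_\sigma O=\sigma[\delta]$ for some $\delta$. Then
$J_\sigma(\sigma[\delta])=\langle O,\cK_\sigma O\rangle$, and
\[
 \langle O,\cK_\sigma O\rangle=\langle\sigma[\delta],O\rangle
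 =\langle\rho[\delta],A\rangle
 \le\sqrt{J_\rho(\rho[\delta])\,\langle A,\cK_\rho A\rangle}
 \le\sqrt{\langle O,\cK_\sigma O\rangle\langle A,\cK_\rho A\rangle}.
\]
This proves~\eqref{eq:averaged}.
\end{proof}

\subsection{Selection of a single parameter}

\begin{theorem}[Single-letter criterion]
\label{thm:main}
Suppose Eve is complete. Then $\cI(W)$ is a closed interval, possibly empty,
and
\[
 \Cp(W)=0\quad\Longleftrightarrow\quad\cI(W)\ne\emptyset .
\]
\end{theorem}

\begin{proof}
Theorem~\ref{thm:converse} gives one implication. Assume $\Cp(W)=0$, and let
$L$ be the canonical map.

Consider any $n$, any strictly positive law $P$ on $\cX^n$, and its outputs
$\rho,\sigma$. Let $A$ be an eigenoperator of the modular map of $\rho$:
\[
 \rho A\rho^{-1}=e^\omega A,\qquad\text{so that}\qquad
 q_u(A;\rho)=e^{u\omega}q_0(A;\rho).
\]
When $L^{\otimes n}(A)\ne0$, define
\[
 \gamma=\log\frac{q_0(L^{\otimes n}(A);\sigma)}{q_0(A;\rho)} .
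\]
Let $\Sigma\subset\mathbb R^2$ be the set of all pairs $(\omega,\gamma)$
obtained in this way. Taking tensor products of the laws and of the
operators shows that $\Sigma$ is closed under addition.

Let $\kappa$ be the logarithm of the ratio of the extreme eigenvalues of
$\sigma$. By~\eqref{eq:form}, $q_u(O;\sigma)\ge e^{-u\kappa}q_0(O;\sigma)$.
Also $\int_0^1e^{-u\kappa}du\ge1/(1+\kappa)$. Hence~\eqref{eq:averaged}
yields $\gamma\le\max\{0,\omega\}+\log(1+\kappa)$. Passing to
$P^{\otimes k}$ and $A^{\otimes k}$ multiplies each of
$\gamma,\omega,\kappa$ by $k$. Dividing by $k$ and letting $k\to\infty$
gives
\begin{equation}
 \gamma\le\max\{0,\omega\}\qquad\text{on }\Sigma .
 \label{eq:wedge}
\end{equation}

Now set
\[
 t=\sup\bigl(\{0\}\cup\{\gamma/\omega:(\omega,\gamma)\in\Sigma,\ \omega>0\}\bigr).
\]
By~\eqref{eq:wedge}, $t\in[0,1]$, and $\gamma\le t\omega$ whenever
$\omega\ge0$. Suppose $(\omega,\gamma)\in\Sigma$ has $\omega<0$. Then
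$\gamma/\omega\ge0$. Take any $(\omega',\gamma')\in\Sigma$ with $\omega'>0$,
a positive integer $l$, and $k=\lceil l\omega'/|\omega|\rceil$. Since
$k\omega+l\omega'\le0$, additivity and~\eqref{eq:wedge} give
$k\gamma+l\gamma'\le0$. Letting $l\to\infty$ gives
$\gamma'/\omega'\le\gamma/\omega$. Thus $t\le\gamma/\omega$, and again
$\gamma\le t\omega$. We have found one $t$ such that
\begin{equation}
 q_0\bigl(L^{\otimes n}(A);\sigma[P]\bigr)\le q_t\bigl(A;\rho[P]\bigr)
 \label{eq:eigen}
\end{equation}
for every $n$, every strictly positive $P$, and every modular
eigenoperator $A$.

Next let $P$ be strictly positive on $\cX$, and let $A$ be an arbitrary
operator on one copy of Bob's space, of dimension $d$. The modular map of
$\rho[P]^{\otimes n}$ has at most $(n+1)^{d^2}$ distinct eigenvalues.
Decompose $A^{\otimes n}$ into its eigencomponents, which are orthogonal for
$q_t$. Cauchy--Schwarz and~\eqref{eq:eigen} give
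\[
 q_0(L(A);\sigma[P])^n\le(n+1)^{d^2}q_t(A;\rho[P])^n .
\]
Take $n$th roots and let $n\to\infty$. For fixed $t$, both forms are
continuous in $P$. Letting $P$ tend to a point mass proves~\eqref{eq:lift},
so $t\in\cI(W)$.

It remains to describe $\cI(W)$. It is closed because
$t\mapsto q_t(A;\rho_x)$ is upper semicontinuous. For fixed $x$, write
\eqref{eq:lift} for the canonical map as $\mathsf E\le\mathsf V_t$.
By~\eqref{eq:form}, the matrices $\mathsf V_t$ commute, and their weighted
geometric means are
$\mathsf V_{t_0}\#_\theta\mathsf V_{t_1}=\mathsf V_{(1-\theta)t_0+\theta t_1}$.
These means are monotone in both arguments~\cite{KuboAndo}. If
$t_0,t_1\in\cI(W)$, then
$\mathsf E=\mathsf E\#_\theta\mathsf E\le\mathsf V_{(1-\theta)t_0+\theta t_1}$
for $0<\theta<1$. Hence $\cI(W)$ is an interval.
\end{proof}

The criterion involves no optimization over encoders. One solves the linear
equations~\eqref{eq:mean} and tests $|\cX|$ matrix inequalities of size
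$(\dim\cH_B)^2$ in one scalar parameter.

\subsection{Classification of superactivation}

\begin{theorem}[Superactivation and disjoint intervals]
\label{thm:activation}
Let $W_1,\ldots,W_k$ have complete eavesdroppers and zero private capacity.
Their product has positive private capacity if and only if two of the
intervals $\cI(W_i)$ are disjoint.

Moreover, for each $t\in[0,1]$ there is a channel $H_t$ with five inputs, a
qubit receiver, and a complete qutrit eavesdropper such that
$\cI(H_t)=\{t\}$. Thus
\[
 \Cp(H_t)=0,\qquad \Cp(H_t\otimes H_{t'})>0\quad\text{whenever }t\ne t'.
\]
\end{theorem}

\begin{proof}
Finitely many nonempty intervals have a common point exactly when they
intersect pairwise. The first assertion therefore follows from
Proposition~\ref{prop:tensor} and Theorem~\ref{thm:main}.

For the second, put $w_0=3^{1-t}/4$, $w_1=3^t/4$, and
$c=\sqrt{w_0+w_1}\le1$. Let $A^{\mathrm{off}}$ be the off-diagonal part of a
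$2\times2$ matrix, and choose four linearly independent qubit states
$\tau_1,\ldots,\tau_4$. Define
\begin{align*}
 \rho_0&=\diag(\tfrac34,\tfrac14),&
 \sigma_0&=c^{-2}\diag(w_0,w_1)\oplus0,\\
 \rho_x&=\tfrac{19}{40}I+\tfrac1{20}(\rho_0+c\,\tau_x^{\mathrm{off}}),&
 \sigma_x&=\tfrac1{20}\tau_x\oplus\tfrac{19}{20}\qquad(1\le x\le4).
\end{align*}
For $x\ge1$ we have $\|\rho_x-I/2\|_2\le1/20$, so $\rho_x$ is a state and
$\rho_x\ge\frac9{20}I$. Eve's five states are linearly independent and span
$M_2(\mathbb C)\oplus\mathbb C$. The canonical map is
\[
 L(A)=\bigl((\Tr\rho_0A)I+cA^{\mathrm{off}}\bigr)\oplus\tfrac12\Tr A .
\]
At $x=0$, the two sides of the inequality for a $u$-lift are
\begin{align*}
 q_0(L(A);\sigma_0)&=\bigl|\tfrac34A_{00}+\tfrac14A_{11}\bigr|^2
   +\tfrac{3^{1-t}}4|A_{10}|^2+\tfrac{3^t}4|A_{01}|^2,\\
 q_u(A;\rho_0)&=\tfrac34|A_{00}|^2+\tfrac14|A_{11}|^2
   +\tfrac{3^{1-u}}4|A_{10}|^2+\tfrac{3^u}4|A_{01}|^2 .
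\end{align*}
The inequality holds for every $A$ if and only if $u=t$.

Let $x\ge1$. Adding a multiple of $I$ to $A$ changes both sides
of~\eqref{eq:lift} equally, so assume $\Tr\rho_xA=0$. Then
$|\frac12\Tr A|\le\|A\|_2/20$. The first block of $L(A)$ has operator norm at
most $2\|A\|_2$. Therefore
\[
 q_0(L(A);\sigma_x)\le\bigl(\tfrac4{20}+\tfrac1{400}\bigr)\|A\|_2^2
 \le\tfrac9{20}\|A\|_2^2\le q_t(A;\rho_x).\qedhere
\]
\end{proof}

Consequently no value of $t$ can be omitted from the criterion. Within this
class, every superactivating collection contains a superactivating pair,
and a zero-capacity channel has no superactivating partner exactly when
$\cI(W)=[0,1]$.

\subsection{Classical eavesdroppers}

\begin{corollary}[The symmetric parameter]
\label{cor:classical}
If Eve is classical and complete, then $\Cp(W)=0$ if and only if
$\frac12\in\cI(W)$. In particular, let the input and Eve's output be binary,
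with distinct, strictly positive output laws $W_Z(\cdot|0),W_Z(\cdot|1)$.
Then $\Cp(W)=0$ if and only if
\begin{equation}
 \Tr\bigl(\rho_y\rho_x^{-1/2}\rho_y\rho_x^{-1/2}\bigr)
 \le\sum_z\frac{W_Z(z|y)^2}{W_Z(z|x)}
 \qquad\text{for }(x,y)=(0,1),(1,0).
 \label{eq:binary}
\end{equation}
The left side is $+\infty$ unless $\supp\rho_y\subseteq\supp\rho_x$.
\end{corollary}

\begin{proof}
When $\cA$ is commutative, the left side of~\eqref{eq:lift} is unchanged by
$A\mapsto A^\dagger$. Since $q_t(A^\dagger;\rho)=q_{1-t}(A;\rho)$, the
interval $\cI(W)$ is symmetric about $\frac12$.

In the binary case, call the two sides of~\eqref{eq:binary} $1+\chi_B$ and
$1+\chi_E$. It suffices to test~\eqref{eq:lift} on $A$ with
$\Tr\rho_xA=0$. Solving~\eqref{eq:mean} gives
$q_0(L(A);\sigma_x)=|\Tr\rho_yA|^2/\chi_E$. By Cauchy--Schwarz, the best
constant in $|\Tr\rho_yA|^2\le\chi\,q_{1/2}(A;\rho_x)$ on this subspace is
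$\chi=\chi_B$. Thus~\eqref{eq:lift} is equivalent to $\chi_B\le\chi_E$.
\end{proof}

\begin{example}[Completeness cannot simply be removed]
\label{ex:incomplete}
Let $|\cX|=3$, and let Bob receive a uniformly random two-element subset
containing $x$. Let Eve receive $x$ or an erasure $e$, each with probability
$\frac12$. By~\eqref{eq:contraction}, Eve is less noisy, so this classical
channel has zero capacity. Suppose a lift existed. The indicator $A_x$ of
the subset not containing $x$ has $q_t(A_x;\rho_x)=0$, so
$L(A_x)|e\rangle=0$. But $\sum_xA_x=I$, and $L(I)$ has mean $1$ and second
moment at most $1$, which forces $L(I)|e\rangle=|e\rangle$. Hence
$\cI(W)=\emptyset$.
\end{example}

\section{Pure-state receivers and erasure eavesdroppers}

The eavesdropper in~\eqref{eq:tbr} is not complete. We treat it with a
different encoder, which compares the all-zero word with the words of
weight one.

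\subsection{Excluding the words of weight one}
Let $\tau=(\tau_0,\tau_1)$ be a pair of states with support projections
$Q_0,Q_1$. Choose an orthonormal basis $(u_j)$ of $\supp\tau_0$ with
$Q_0Q_1u_j=r_j^2u_j$ and $0\le r_j\le1$. Let $\Theta$ take the value
$r_j^2/(1-r_j^2)\in[0,\infty]$ with probability
$\langle u_j|\tau_0|u_j\rangle$, and set
\[
 T_0(\tau)=\mathbb E\,\Theta .
\]
Define $T_1(\tau)$ by exchanging the two states. These numbers are finite
exactly when the supports intersect trivially. For two pure states of
overlap $r$, both equal $r^2/(1-r^2)$.

Let $e_i\in\{0,1\}^n$ be the word whose only $1$ is at position $i$. Let
$\pi_n(\tau)$ be the weight of $\tau_0^{\otimes n}$ on the kernel of
$\sum_i\tau_{e_i}$. This is the largest probability of accepting $0^n$ with
a test that never accepts any $e_i$.

\begin{proposition}[Exclusion probability]
\label{prop:exclusion}
For independent copies $\Theta_i$ of $\Theta$,
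\begin{equation}
 \pi_n(\tau)=\mathbb E\,\frac1{1+\Theta_1+\cdots+\Theta_n}
 \ge\frac1{1+nT_0(\tau)} .
 \label{eq:exclusion}
\end{equation}
For a binary-input wiretap channel, $\pi_n(\rho)>\pi_n(\sigma)$ implies
$P^{(1)}(W^{\otimes n})>0$. Consequently, $\Cp(W)>0$ whenever
$T_x(\sigma)>T_x(\rho)$ for some $x\in\{0,1\}$.
\end{proposition}

\begin{proof}
The spaces $\cH_j=\operatorname{span}\{u_j,Q_1u_j\}$ are mutually
orthogonal and invariant under $Q_0$ and $Q_1$. The support projection of
$\sum_i\tau_{e_i}$ therefore leaves each product
$\cH_{j_1}\otimes\cdots\otimes\cH_{j_n}$ invariant. Fix such a product and
put $u=u_{j_1}\otimes\cdots\otimes u_{j_n}$.

If some $r_{j_i}=1$, then $u$ lies in that support. Otherwise, the part of
the support in this product is spanned by the vectors
\[
 r_{j_i}u+\sqrt{1-r_{j_i}^2}\,w_i\qquad(r_{j_i}>0),
\]
where the $w_i$ are orthonormal and orthogonal to $u$. Within the span of
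$u$ and the $w_i$, their orthogonal complement is spanned by
$u-\sum_ir_{j_i}(1-r_{j_i}^2)^{-1/2}w_i$. The squared distance from $u$ to
the support is thus $\bigl(1+\sum_ir_{j_i}^2/(1-r_{j_i}^2)\bigr)^{-1}$.
Averaging with the weights $\langle u|\tau_0^{\otimes n}|u\rangle$ proves the
equality in~\eqref{eq:exclusion}. The inequality is Jensen's.

Let $U=1$ with probability $\varepsilon$. Send $0^n$ if $U=1$ and a
uniformly random $e_i$ otherwise. First-order perturbation of the
eigenvalues shows that a receiver with states $\tau$ obtains mutual
information
\[
 \pi_n(\tau)\,\varepsilon\log(1/\varepsilon)+O(\varepsilon).
\]
Indeed, the positive eigenvalues of $n^{-1}\sum_i\tau_{e_i}$ move by
$O(\varepsilon)$, and its zero eigenvalues become
$\varepsilon\mu_k+O(\varepsilon^2)$ with $\sum_k\mu_k=\pi_n(\tau)$. This
proves the second assertion.

Finally, suppose $T_0(\rho)<T'<T_0(\sigma)$. Hoeffding's inequality, applied
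to a truncation of Eve's variable $\Theta$, shows that her sum falls below
$nT'$ with exponentially small probability. Hence
$\limsup_nn\pi_n(\sigma)\le1/T'$. By~\eqref{eq:exclusion},
$\pi_n(\rho)>\pi_n(\sigma)$ for large $n$. The case $x=1$ is symmetric.
\end{proof}

\subsection{The exact criterion for two pure states}

\begin{theorem}[Pure receiver, arbitrary eavesdropper]
\label{thm:pure}
Let Bob receive pure states $\psi_0,\psi_1$ with overlap $0<r<1$, and let
$\sigma_0,\sigma_1$ be arbitrary. Then $\Cp(W)=0$ if and only if
\begin{equation}
 \max\{T_0(\sigma),T_1(\sigma)\}\le\frac{r^2}{1-r^2}.
 \label{eq:pure}
\end{equation}
This is also equivalent to $0\in\cI(W)$.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:exclusion} shows that zero capacity
implies~\eqref{eq:pure}. By Theorem~\ref{thm:converse}, it remains to
construct a $0$-lift from~\eqref{eq:pure}.

Eve's space is then the direct sum of her two supports. Let $\Pi_0,\Pi_1$
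be the associated oblique projections, so that $\Pi_0+\Pi_1=I$ and
$\Pi_1\sigma_0=\Pi_0\sigma_1=0$. They are block diagonal for the spaces
$\cH_j$ of the preceding proof. On $\cH_j$ we have $\Pi_1=0$ if $r_j=0$.
Otherwise $\Pi_1=s_j^{-1}|r_ju_j+s_jw\rangle\langle w|$, where
$s_j=\sqrt{1-r_j^2}$ and $w\in\cH_j$ is a suitable unit vector orthogonal to
$u_j$. Hence
\[
 \Tr\sigma_0\Pi_1\Pi_1^\dagger=T_0(\sigma).
\]
Define
\[
 L(A)=\sum_{x,y}a_{xy}\Pi_x^\dagger\Pi_y,\qquad
 a_{xy}=\frac{\langle\psi_x|A|\psi_y\rangle}{\langle\psi_x|\psi_y\rangle}.
\]
This map preserves adjoints, and
$L(A)\sigma_0^{1/2}=[a_{00}I+(a_{10}-a_{00})\Pi_1^\dagger]\sigma_0^{1/2}$.
Since $\sigma_0\Pi_1^\dagger=0$,
\[
 \Tr\sigma_0L(A)=a_{00},\qquad
 q_0(L(A);\sigma_0)=|a_{00}|^2+T_0(\sigma)\,|a_{10}-a_{00}|^2 .
\]
Choosing phases so that $\psi_1=r\psi_0+\sqrt{1-r^2}\,\psi_0^\perp$ gives
\[
 q_0(A;\rho_0)=\|A\psi_0\|^2
 =|a_{00}|^2+\frac{r^2}{1-r^2}\,|a_{10}-a_{00}|^2 .
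\]
Thus~\eqref{eq:mean} and~\eqref{eq:lift} hold at $x=0$. The input $x=1$ is
symmetric.
\end{proof}

\subsection{Erasure eavesdroppers and unbounded blocklength}
If Eve's input is erased with probability $\alpha$, she can exclude every
$e_i$ only when no position is erased. Thus $\pi_n(\sigma)=(1-\alpha)^n$,
whereas the bound~\eqref{eq:exclusion} for Bob decays only as $1/n$.

\begin{theorem}[Receivers that defeat every erasure channel]
\label{thm:erasure}
Fix any finite family $(\rho_x)$ with at least two inputs. Let Eve receive
$x$ with probability $1-\alpha$ and an erasure otherwise. Then $\Cp>0$ for
every $\alpha>0$ if and only if two of Bob's states have trivially
intersecting supports. Label these states $0,1$ and put $T=T_0(\rho)$. For
every $n$ with $e^{\alpha n/8}\ge4(1+nT)$,
\begin{equation}
 \Cp\ge\frac{\alpha(\log2)^2}{64\,n\,(1+nT)^2}.
 \label{eq:rate}
\end{equation}
\end{theorem}

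\begin{proof}
Let $U$ be a uniform bit, and toss an independent coin with success
probability $\varepsilon$. Send $0^n$ if $U=1$ and the coin succeeds.
Otherwise send a uniformly random $e_i$. Put $p=1/(1+nT)$. Bob's exclusion
test accepts with probability at least $\varepsilon p/2$, and acceptance
identifies $U=1$. Hence $I(U;B^n)\ge(\varepsilon p/2)\log2$.

Condition on Eve's set of erased positions, and let $a$ be its relative
size. Whether she sees only zeros is a sufficient statistic for $U$. This
event has probability $a$ under $U=0$ and $a+\varepsilon(1-a)$ under $U=1$.
Her information is at most half the $\chi^2$-divergence of the second law
from the first, hence at most $\varepsilon^2/\alpha$ when $a\ge\alpha/2$.
It never exceeds $I(U;X^n)\le\varepsilon\log2$. The Chernoff bound gives
$\Pr\{a<\alpha/2\}\le e^{-\alpha n/8}\le p/4$. Therefore
\[
 I(U;B^n)-I(U;E^n)\ge\frac{\varepsilon p\log2}4-\frac{\varepsilon^2}\alpha .
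\]
The choice $\varepsilon=\alpha p(\log2)/8$ proves~\eqref{eq:rate}.

Conversely, suppose each pair of supports contains a common unit vector
$v_{xy}=v_{yx}$. Choose $c>0$ with
$\rho_x\ge c\sum_{y\ne x}|v_{xy}\rangle\langle v_{xy}|$ for all $x$. Bob's
state can then be prepared from the classical output $Y$ that equals
$\{x,y\}$ with probability $c$ for each $y\ne x$, and equals $x$ otherwise.
By~\eqref{eq:contraction}, $I(U;Y)\le(1-c)I(U;X)$. For $\alpha\le c$, Eve is
less noisy than $Y$. The classical channel with receiver $Y$ has zero
secrecy capacity~\cite{CK}, and so $\Cp=0$.
\end{proof}

For fixed $T$, the rate~\eqref{eq:rate} is at least of order
$\alpha^4/\log^3(1/\alpha)$ as $\alpha\to0$.

\begin{corollary}[The Tikku--Berta--Renes family]
\label{cor:tbr}
For every $0<r<1$, we have $\Cp(W[r])>0$. With $\alpha=(1-r)^2$,
\begin{align*}
 P^{(1)}(W[r]^{\otimes n})>0&\quad\text{if}\quad
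   (1-\alpha)^n\Bigl(1+\frac{nr^2}{1-r^2}\Bigr)<1,\\
 P^{(1)}(W[r]^{\otimes n})=0&\quad\text{if}\quad n\le\frac1{4(1-r)} .
\end{align*}
\end{corollary}

\begin{proof}
The first condition is $\pi_n(\sigma)<\pi_n(\rho)$, and it holds for large
$n$. For the second, Eve sees the whole word with probability
$(1-\alpha)^n$, so $I(U;E^n)\ge(1-\alpha)^nI(U;X^n)$.
By~\eqref{eq:contraction}, $I(U;B^n)\le\sqrt{1-r^{2n}}\,I(U;X^n)$. Under the
stated bound on $n$,
\[
 1-r^{2n}\le2n(1-r)\le\tfrac12\le1-2n\alpha\le(1-\alpha)^{2n}.\qedhere
\]
\end{proof}

For instance, twelve uses suffice at $r=0.6$, since
$0.84^{12}\cdot7.75<0.96$.

\section{Coherent states in thermal noise}
\label{sec:optical}

Let the input be an amplitude $z\in\mathbb C$. Receiver $R\in\{B,E\}$ obtains
a thermal state of mean photon number $N_R\ge0$, displaced by
$\sqrt{\eta_R}\,z$, where $\eta_R>0$. Set
\[
 \ell_R=N_R/\eta_R,\qquad m_R=(N_R+1)/\eta_R .
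\]
Displaced thermal states determine every bounded observable, so this is the
infinite-dimensional analogue of a complete eavesdropper. We give a direct
proof of the corresponding criterion.

\begin{theorem}[Exact optical threshold]
\label{thm:optical}
If
\begin{equation}
 m_E\le m_B\qquad\text{and}\qquad\ell_Em_E\le\ell_Bm_B,
 \label{eq:optical}
\end{equation}
then $d_B^2\le4d_E$ for any two laws on $\mathbb C^n$ and every $n$. No
private bit can then be sent with vanishing error and leakage, at any
energy. If~\eqref{eq:optical} fails, there is an encoder for one use, with
binary $U$ and a finite constellation, such that $I(U;B)>I(U;E)$.
\end{theorem}

\begin{proof}
For either receiver, let $a$ be the annihilation operator divided by
$\sqrt\eta$. In the undisplaced state, $\langle a^\dagger a\rangle=\ell$ and
$\langle aa^\dagger\rangle=m$. Put
$e(u,w)=e^{ua^\dagger+wa}/\langle e^{ua^\dagger+wa}\rangle$. The Gaussian
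moment formula gives
\begin{equation}
 \bigl\langle e(u,w)^\dagger e(u',w')\bigr\rangle
 =\exp(m\,\bar uu'+\ell\,\bar ww').
 \label{eq:wick}
\end{equation}

Assume~\eqref{eq:optical}. For $\xi\in\mathbb C^n$, the operator
$e_R(\xi)=\bigotimes_ie(\xi_i,-\bar\xi_i)$ is a multiple of a Weyl unitary.
To a finite sum $A=\sum_\xi c_\xi e_B(\xi)$ with $c_{-\xi}=\bar c_\xi$,
associate $O=\sum_\xi c_\xi e_E(\xi)$. Both are Hermitian. An input
displacement multiplies $e_B(\xi)$ and $e_E(\xi)$ by the same phase, so $A$
and $O$ have equal means at every input. Fix an input and absorb these phases
into the $c_\xi$. By~\eqref{eq:wick}, the second moment at receiver $R$ is
\[
 \sum_{j,k\ge0}m_R^j\ell_R^k\,b_{jk},\qquad
 b_{jk}=\frac1{j!\,k!}\Bigl\|\sum_\xi c_\xi\,
 \xi^{\otimes j}\otimes\bar\xi^{\otimes k}\Bigr\|^2=b_{kj}.
\]
For $j\ge k$, condition~\eqref{eq:optical} and $\ell_E\le m_E$ give
$m_E^k\ell_E^j\le m_E^j\ell_E^k\le m_B^j\ell_B^k$. The second moment of $O$
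is therefore at most twice that of $A$. By Kaplansky's density theorem, the
sums $A$ of norm at most $1$ are strongly dense in the Hermitian
contractions. Applying~\eqref{eq:hellinger} and the Powers--St\o rmer
inequality gives $d_B^2\le4d_E$.

Now assume~\eqref{eq:optical} fails. Let $P$ be a centered circular Gaussian
law of variance $v>0$. Its outputs are thermal states $\tau_R$ with
parameters $\ell_R+v$ and $m_R+v$. Fix $v$ so small
that~\eqref{eq:optical} still fails, and use $\ell_R,m_R$ for the new,
positive parameters. The relations $\tau a^\dagger=(\ell/m)a^\dagger\tau$
and $\tau a=(m/\ell)a\tau$ show that the translate of $P$ by $z$ has output
$e(z/m,\bar z/\ell)\,\tau$.

For integers $j>k\ge0$, put $\mu_R=m_R^j\ell_R^k$ and
$G=\partial_u^j\partial_w^ke(u,w)|_{u=w=0}$. This polynomial in
$a,a^\dagger$ raises the photon number by $j-k$. By~\eqref{eq:wick},
\[
 \langle G^\dagger G\rangle=j!\,k!\,\mu,\qquad
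 \langle GG^\dagger\rangle=j!\,k!\,m^k\ell^j\le j!\,k!\,\mu .
\]
Apply $\partial_z^j\partial_{\bar z}^k$ at $z=0$ to the translate of $P$,
and add the complex conjugate. The result is a finite real measure $\delta$
of mass zero, with outputs $X_R=(G\tau_R+\tau_RG^\dagger)/\mu_R$. For Bob,
the choice $A=G+G^\dagger$ gives
\begin{equation}
 \frac{(\Tr AX_B)^2}{\Tr\tau_BA^2}\ge\frac{2\,j!\,k!}{\mu_B}.
 \label{eq:optical-bob}
\end{equation}
For Eve, $X_E$ connects eigenvalues $s$ and $se^{-\beta}$ of $\tau_E$, where
$\beta=(j-k)\log(m_E/\ell_E)$. On these entries $\cK_{\tau_E}$ multiplies by
at least $s/(1+\beta)$. Summing in the number basis gives
\begin{equation}
 J_{\tau_E}(X_E)\le\frac{2\,j!\,k!\,(1+\beta)}{\mu_E}.
 \label{eq:optical-eve}
\end{equation}
If $m_E>m_B$, take $k=0$ and $j$ large. If $\ell_Em_E>\ell_Bm_B$, take
$j=k+1$ and $k$ large. In either case $\mu_E>(1+\beta)\mu_B$, so the left
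side of~\eqref{eq:optical-bob} exceeds that of~\eqref{eq:optical-eve}. This
remains true after compressing $A$ to a large finite range of photon numbers.

For $0<\varepsilon\le\theta$, let a uniform bit $U$ select between the laws
$(P+\theta|\delta|\pm\varepsilon\delta)/Z$, where $Z$ is the common
normalization. Along the segment joining them, Eve's unnormalized output is
at least $\tau_E$. The form
$J_\tau(X)=\int_0^\infty\Tr X(\tau+\lambda)^{-1}X(\tau+\lambda)^{-1}d\lambda$
decreases in $\tau$, so Taylor's formula gives
\[
 Z\,I(U;E)\le\tfrac12\varepsilon^2J_{\tau_E}(X_E).
\]
Here one first truncates the photon number and then uses lower
semicontinuity of relative entropy. Let $\rho'$ be Bob's output for
$P+\theta|\delta|$. Measuring $A$ gives finitely many outcomes. Expanding
their mutual information and applying Cauchy--Schwarz yields
\[
 Z\,I(U;B)\ge\tfrac12\varepsilon^2\,
 \frac{(\Tr AX_B)^2}{\Tr\rho'A^2}+o(\varepsilon^2).
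\]
Choosing first $\theta$ and then $\varepsilon$ small gives $I(U;B)>I(U;E)$.
For binary $U$, mutual information is continuous in trace norm, so the two
laws may be replaced by finitely supported ones.
\end{proof}

Condition~\eqref{eq:optical} is equivalent to the existence of $t\in[0,1]$
with
\[
 m_E\le m_B^{1-t}\ell_B^{\,t},\qquad\ell_E\le\ell_B^{1-t}m_B^{\,t}.
\]
These are the inequalities~\eqref{eq:lift} for $a^\dagger$ and $a$. For
example, take $\eta_B=N_B=0.1$ and $\eta_E=0.5$. Private communication is
excluded exactly for $N_E\le\sqrt3-\frac12\approx1.232$. The endpoint $t=0$
covers only $N_E\le\frac12$, and $t=1$ never applies. At the threshold, the
only admissible parameter is $t=\log(2\sqrt3-1)/\log11\approx0.376$.

\section{Discussion}

For complete eavesdroppers, the regularization in~\eqref{eq:capacity}
affects positivity in a simple way. A fixed block tests the averaged
inequality~\eqref{eq:averaged}. All blocks together force the stronger
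inequality~\eqref{eq:lift} at a single parameter, and that inequality is
stable under tensor products. Superactivation occurs when two channels have
no parameter in common.

These criteria complement the iteration of~\cite{SH}. A lift certifies that
no search at any blocklength can succeed. In the other direction,
Corollary~\ref{cor:tbr} shows that every threshold of $W[r]$ obtained at a
fixed blocklength, even by exact global optimization, lies strictly below
the true threshold $r=1$.

Two questions remain open. We have no exact criterion for a mixed-state
receiver facing an incomplete eavesdropper, and
Example~\ref{ex:incomplete} shows that linear lifts will not suffice there.
We have also determined only whether the capacity is positive. Its value in
the newly identified regions, including the correct power of $\alpha$
in~\eqref{eq:rate}, is not known.

\end{document}
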